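# Short Memory, Long Horizon: Online Robust Mean Estimation with a Few Bits per Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

In online robust mean estimation, $n$ sensors each report one value in each of $T$ rounds, an $\varepsilon$-fraction of them are adversarial, and a server must commit to an estimate after every round. The known algorithms that avoid error polynomial in $T$ rely on the whole history of every sensor. We determine, up to logarithmic factors, how much must be remembered when $n\le T\le \mathrm{poly}(n)$. If the honest trajectories have covariance at most $\sigma^2$, our randomized algorithm achieves total error $O(\sigma\sqrt\varepsilon\log^{3/2}T)$. It keeps $\mathrm{polylog}(nT)$ bits per sensor and runs in nearly linear time. We also prove lower bounds for fixed $\varepsilon$, with $N=\min\{n,T\}$. Error $\sigma\,\mathrm{polylog}(N)$ requires $N/\mathrm{polylog}(N)$ bits, and the offline error $O(\sigma)$ requires $\Omega(N^2)$ bits.

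## 1 Introduction

A server that repeatedly aggregates reports from the same sources has to decide which sources to trust. If it treats each round separately, corrupted sources can introduce a small bias every time, and these biases accumulate. For this reason, history plays a central role in Byzantine-robust learning (Alistarh et al., 2018; Karimireddy et al., 2021).

Kane et al. (2024) isolated the statistical core of this task as *online robust mean estimation*. Each sensor holds a trajectory in $\mathbb R^T$, and its coordinates are revealed one round at a time. The server must estimate each coordinate of the honest mean before it sees the next. Under bounded covariance, round-by-round estimation has error of order $\sigma\sqrt{\varepsilon T}$, while an offline estimator achieves $O(\sigma\sqrt\varepsilon)$. Kane et al. achieve $O(\sigma\sqrt\varepsilon\log T)$ online by running a spectral filter on all readings received so far.

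Their algorithm therefore stores $T$ numbers per sensor, and it is not obvious that this can be avoided. Colluding sensors may drift slowly along a common direction in $\mathbb R^T$ while each of them looks ordinary. Spectral filters find that direction by revisiting the data, which a server with little memory cannot do. To our knowledge, it was open whether a short summary of each sensor can replace its history.

**Contributions.** We show that a short summary suffices, and that it has an unavoidable cost.

- **Nearly linear memory.** We achieve error $O(\sigma\sqrt\varepsilon\log^{3/2}T)$ with $\mathrm{polylog}(nT)$ bits per sensor (Theorem 4.1). No independence across rounds is assumed.
- **Optimality of the memory.** For fixed $\varepsilon$ and $n\le T\le\mathrm{poly}(n)$, polylogarithmic error has memory complexity $\widetilde\Theta(n)$ (Theorem 5.1).
- **The offline rate needs quadratic memory.** For fixed $\varepsilon$, error $O(\sigma)$ requires $\Omega(N^2)$ bits. With $N^{2-c}$ bits, the error is $\Omega(\sigma\sqrt{\log N/\log\log N})$ (Theorem 5.1).

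We do not determine the exact power of the logarithm in the error. Our bounds place it between $1/2$ and $3/2$.

**Related Work.** The closest work is Kane et al. (2024), whose model and use of non-increasing weights we adopt. Streaming robust estimation has been studied when complete *samples* arrive one at a time, through both algorithms (Diakonikolas et al., 2022) and lower bounds (arXiv:2612.42591). In our setting *coordinates* arrive one at a time, no sample is ever available in full, and outputs cannot be revised. Price and Xun (2024) find a top eigenvector of an adversarially ordered stream in small space, but they need a large spectral gap.

Our algorithm combines several known tools:

- the least-mean-squares (LMS) recursion (Widrow and Hoff, 1960) and its energy identity (cf. Hassibi et al., 1996);
- outlier scores computed from random probes (Dong et al., 2019);
- trimming weighted vectors around a coarse robust anchor, as in Dahan and Levy (2024);
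- the Rademacher–Menshov dyadic decomposition and the averaging argument of Blackwell (1956).

The new ingredient is a cascade of LMS recursions, each with its own weights, that certifies a spectral bound in a single pass. Our lower bound plants hidden directions, as in Diakonikolas et al. (2017). It tracks how concentrated the posterior can become, in the spirit of Raz (2017) and Sharan et al. (2019).

## 2 Setting

**Online Protocol.** A matrix $X\in\mathbb R^{n\times T}$ is fixed in advance. Its row $X_i$ is the trajectory of sensor $i$. In round $t$ the server sees the column $x_t\in\mathbb R^n$ and outputs $\hat\mu_t$. Its *memory* is the number of bits it carries between rounds, and it cannot reread its outputs. As in Kane et al. (2024), corrupted rows may depend arbitrarily on honest rows, but not on the server's random bits.

**Assumptions.** The server knows $n$, $T$, $\sigma>0$ and $\varepsilon\in(0,1/8]$. The input is *admissible* if some set $\mathcal G$ of at least $(1-\varepsilon)n$ honest sensors satisfies
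$$\frac1n\sum_{i\in\mathcal G}\langle X_i-\mu,z\rangle^2\le\sigma^2\|z\|^2\quad\forall z\in\mathbb R^T,\qquad \mu:=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}X_i. \tag{1}$$
The error is $\|\hat\mu-\mu\|$.

**Remark 2.1.** Readings in $\mathbb R^d$ can be processed one coordinate at a time, which replaces $T$ by $dT$.

Condition (1) also covers corrupted i.i.d. samples with covariance at most $\mathrm{Id}$. Suppose $\varepsilon$ is small and $n\ge(T\log T+\log(1/\delta))/\varepsilon$. With probability $1-\delta$, all but $O(\varepsilon n)$ clean samples form a set with covariance $O(1)$ whose mean is within $O(\sqrt\varepsilon)$ of the population mean (Diakonikolas et al., 2020, Theorem 1.4). Removing the corrupted samples from this set moves its mean by $O(\sqrt\varepsilon)$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[t]=\{1,\dots,t\}$. For the upper bound we pad with zeros so that $T\ge2$ is a power of two. Let $D=1+\log_2T$, the number of lengths of dyadic intervals in $[T]$. For an interval $I$, we write $e(I)$ for its last element and $F_I$ for the matrix $F$ with all rows outside $I$ set to zero.

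For nonzero $v\in\mathbb R_+^n$, let $|v|=\sum_iv_i$ and $C(v)=\mathrm{diag}(v)-vv^\top/|v|$. Then
$$a^\top C(v)a=\min_{c}\sum_iv_i(a_i-c)^2=\frac1{2|v|}\sum_{i,j}v_iv_j(a_i-a_j)^2. \tag{2}$$
In particular, $v'\le v$ implies $0\preceq C(v')\preceq C(v)$.

## 3 Weighted Causal Operators

This section develops the components of the algorithm. The proofs are in Appendix A.

### 3.1 Weight Schedules

**Definition 3.1.** A *schedule* $w$ is a sequence $w_1\ge\dots\ge w_T$ of nonzero vectors in $[0,1/n]^n$. Write $C_t=C(w_t)$.

- Its *loss* is $\mathrm{loss}(w)=\sum_{i\in\mathcal G}(1/n-w_{T,i})$.
- It is *$\Lambda$-bounded* if $\|C_t^{1/2}Xz\|^2\le\Lambda\|z\|^2$ for every $t$ and every $z$ supported on $[t]$.
- It is *$\alpha$-flat on* $F\in\mathbb R^{T\times T}$ if $\|C_{e(I)}^{1/2}XF_I\|_F\le\alpha\|F_I\|_F$ for every dyadic interval $I$.

Boundedness is preserved when weights decrease. A $\Lambda$-bounded schedule is $\sqrt\Lambda$-flat on every matrix.

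A schedule defines a running mean $m(w)\in\mathbb R^T$ and a lower-triangular matrix $L(w)$:
$$m_t=\frac{\langle w_t,x_t\rangle}{|w_t|},\qquad L_{ts}=x_t^\top C_tx_s\ \ (s<t),\qquad L_{tt}=\tfrac12x_t^\top C_tx_t.$$
Let $K(w)=L(w)+L(w)^\top$. Set $C_{T+1}=0$ and $E_r=C_r-C_{r+1}\succeq0$. Since $C_t=\sum_{r\ge t}E_r$,
$$z^\top K(w)z=\sum_{r=1}^T\|E_r^{1/2}Xz_{[r]}\|^2\ge0. \tag{3}$$

**Lemma 3.1.** If $\mathrm{loss}(w)\le3\varepsilon$, then for all $z$,
$$\langle z,m(w)-\mu\rangle^2\le16\varepsilon\left(z^\top K(w)z+\sigma^2\|z\|^2\right).$$

**Lemma 3.2.** If $w$ is $\alpha$-flat on $F$ and $\beta$-flat on $F'$, then
$$|\langle F',L(w)F\rangle|\le D^2\alpha\beta\|F\|_F\|F'\|_F.$$
In particular, if $w$ is $\Lambda$-bounded and $\alpha$-flat on $F$, then $\|L(w)F\|_F\le D^2\alpha\sqrt\Lambda\,\|F\|_F$.

### 3.2 LMS Cascades

For $\lambda>0$ and lower-triangular $L$ with $L+L^\top\succeq0$, define
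$$R_\lambda(L)=(\mathrm{Id}+L/\lambda)^{-1},\qquad P_\lambda(L)=\mathrm{Id}-R_\lambda(L)=R_\lambda(L)L/\lambda.$$
For $L=L(w)$, these operators can be applied to a streamed signal $f$. Let $y_t=C_tx_t$, whose entries are $w_{t,i}(x_{t,i}-m_t)$, and let $g=R_\lambda(L)f$. Then
$$(Lf)_t=\Big\langle y_t,\sum_{s<t}f_sx_s\Big\rangle+L_{tt}f_t,\qquad g_t=\frac{\lambda f_t-\langle y_t,\sum_{s<t}g_sx_s\rangle}{\lambda+L_{tt}}. \tag{4}$$
Each recursion stores one running sum in $\mathbb R^n$. For a sum or average of matrices $L(w)$, we use the corresponding sum or average of the vectors $y_t$.

**Lemma 3.3.** Let $L_1,\dots,L_D$ be lower triangular with $K_\ell=L_\ell+L_\ell^\top\succeq0$. Write $R_\ell=R_\lambda(L_\ell)$, $P_\ell=P_\lambda(L_\ell)$ and $Q_\ell=P_D\cdots P_{\ell+1}$, with $Q_D=\mathrm{Id}$. Then $\|R_\ell\|,\|P_\ell\|\le1$ and
$$\mathrm{Id}=Q_0+\sum_{\ell=1}^DQ_\ell R_\ell.$$
Moreover, if vectors $h_1,\dots,h_D$ satisfy $\langle z,h_\ell\rangle^2\le\eta\, z^\top(K_\ell+\lambda\,\mathrm{Id})z$ for all $z$, then
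$$\Big\|\sum_{\ell=1}^D Q_\ell R_\ell h_\ell\Big\|^2\le\eta D\lambda.$$

The last bound does not depend on $\|K_\ell\|$. It therefore remains to choose weights that make $Q_0=P_D\cdots P_1$ small.

### 3.3 A Probe-Based Filter

> **Algorithm 1: $\mathrm{Filter}(w^\circ;\mathcal F;\tau)$**
>
> **Input:** a schedule $w^\circ$, a list $\mathcal F$ of one or two lower-triangular matrices, and $\tau\ge1$.
>
> Draw a uniform probe $\zeta\in\{\pm k^{-1/2}\}^{T\times k}$, one row per round. Set $w_0=(1/n,\dots,1/n)$.
>
> **For** $t=1,\dots,T$:
> 1. Set $v\leftarrow\min(w_{t-1},w^\circ_t)$, entrywise.
> 2. For each $F\in\mathcal F$ and each dyadic $I$ with $e(I)=t$:
>    - Let $a_1,\dots,a_n\in\mathbb R^k$ be the rows of $X(F\zeta)_I$, and let $s=\sigma\|(F\zeta)_I\|_F$.
>    - Let $c$ be the coordinate-wise median of the $a_i$, and let $q_i=\|a_i-c\|^2$.
>    - Find the smallest $\gamma\ge0$ with $\sum_{i:\gamma q_i<1}v_iq_i\le5(1+\tau)s^2$.
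>    - Set $v_i\leftarrow v_i(1-\gamma q_i)_+$ for all $i$.
> 3. Output $w_t=v$.

The filter accesses $F$ only through the streamed rows of $F\zeta$. It keeps running sums for the $D$ dyadic intervals that contain the current round.

**Lemma 3.4.** The output always satisfies $w\le w^\circ$ and $\mathrm{loss}(w)\le\mathrm{loss}(w^\circ)+\varepsilon/\tau$. Suppose that $\mathcal F$ is independent of $\zeta$ and $k\ge C\log(nT/\delta)$, for a large absolute constant $C$. Then, with probability at least $1-\delta$, the schedule $w$ is $\sigma\sqrt{30\tau}$-flat on every $F\in\mathcal F$.

## 4 Online Robust Estimation in Small Memory

The first stage of the algorithm reduces the spectral bound from $O(T\sigma^2)$ to $\sigma^2\,\mathrm{polylog}(T)$. The second stage forms the estimate.

> **Algorithm 2: Cascaded Robust Mean**
>
> **Parameters:** $H=\lceil\log_2D\rceil$, $\tau=DH$, $\alpha=\sigma\sqrt{30\tau}$, $J=128D^7H$.
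>
> **Stage 1.** Set $w\leftarrow\mathrm{Filter}(\text{uniform};\mathrm{Id};1)$ and $\Lambda\leftarrow30T\sigma^2$. Repeat $H$ times:
> 1. Set $\lambda\leftarrow2D^2\alpha\sqrt\Lambda$ and $M\leftarrow\mathrm{Id}$.
> 2. For $\ell=1,\dots,D$: set $w\leftarrow\mathrm{Filter}(w;M;\tau)$, then $M\leftarrow P_\lambda(L(w))M$.
> 3. Set $\Lambda\leftarrow4D\lambda$.
>
> **Stage 2.** Set $w^*\leftarrow w$, $\lambda\leftarrow150D^2\sigma^2$, $M\leftarrow\mathrm{Id}$ and $\hat\mu\leftarrow m(w^*)$. For $\ell=1,\dots,D$:
> 1. Set $U_0=0$. For $j=1,\dots,J$: set $w^j\leftarrow\mathrm{Filter}(w^*;M,U_{j-1};1)$ and $U_j\leftarrow U_{j-1}+L(w^j)M$.
> 2. Set $L_\ell\leftarrow\frac1J\sum_jL(w^j)$ and $\bar m_\ell\leftarrow\frac1J\sum_jm(w^j)$.
> 3. Set $M\leftarrow P_\lambda(L_\ell)M$ and $\hat\mu\leftarrow\bar m_\ell+P_\lambda(L_\ell)(\hat\mu-\bar m_\ell)$.
>
> **Output** $\hat\mu$.

The listing describes a feed-forward network, and no $T\times T$ matrix is ever formed. In each round, every component advances by one step in the listed order. Each filter draws its own independent probe and passes it through its own copies of the recursions (4).

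**Theorem 4.1.** Take $k=\Theta(\log(nT/\delta))$ with a large enough constant. On every admissible input, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\|\hat\mu-\mu\|\le53\,\sigma\sqrt\varepsilon\,(1+\log_2T)^{3/2}.$$
It stores $O(n\log^{10}T\cdot\log(nT/\delta))$ numbers and uses the same order of arithmetic operations per round. Numbers of $O(\log(nT/\delta))$ bits suffice, at the cost of a larger absolute constant in the error.

*Proof Sketch.* The full proof is in Appendix B.

1. Flatness on $M$ makes $LM$ small, so each layer halves $\|M\|_F$. After $D$ layers, $M$ is negligible.
2. Lemma 3.3 then bounds the covariance of the remaining sensors. Each repetition in Stage 1 improves $\Lambda$ to roughly $\sigma\sqrt\Lambda$.
3. In Stage 2, each $L(w^j)M$ is nearly orthogonal to the sum of its predecessors. Averaging therefore permits $\lambda=O(D^2\sigma^2)$.
4. Lemmas 3.1 and 3.3 give squared error $O(\varepsilon D\lambda)$.

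**Remark 4.1.** No filter influences the operators that its own probe tests. This is why a short probe remains valid even though the weights may change in every round.

## 5 Memory Lower Bounds

The next result allows unlimited computation within a round, free access to the round number, and a free random string.

**Theorem 5.1.** For every $\varepsilon\in(0,1/8]$ there is a constant $C_\varepsilon$ with the following property. Let $\Delta\ge2$ and $N=\min\{n,T\}\ge C_\varepsilon\Delta^2$. Suppose that an algorithm with $S$ bits of memory has error at most $\Delta\sigma$ with probability at least $2/3$ on every admissible input. Then
$$S\ \ge\ \max\left\{\frac{N}{C_\varepsilon\Delta^2},\ \ N^2\Delta^{-C_\varepsilon\Delta^2}\right\}.$$

*Proof Sketch.* The full proof is in Appendix C. We divide time into $p=\Theta_\varepsilon(\Delta^2)$ blocks. Each block on its own is exactly a standard Gaussian matrix, but one hidden direction in it is correlated with the set of corrupted sensors. Until the server has learned a great deal about this set, it makes constant error in most blocks. After one block it has learned about $pS/N$ bits, and each further block multiplies this amount by at most $O(p)$.

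**Remark 5.1.** The first term shows that the memory in Theorem 4.1 is optimal up to logarithmic factors when $n\le T\le\mathrm{poly}(n)$. The second gives $S=\Omega(N^2)$ for constant $\Delta$. When $n=T$, this is a constant number of bits for every reading in the stream. It also shows that $S\le N^{2-c}$ forces $\Delta=\Omega_{\varepsilon,c}(\sqrt{\log N/\log\log N})$.

## Conclusions and Future Work

A polylogarithmic summary of each sensor brings the error within a polylogarithmic factor of the offline rate. Removing that factor requires quadratic memory. The exact logarithmic exponent remains open, as does the sharp dependence of the lower bound on $\varepsilon$. We have not optimized the exponent in the memory bound. Our upper bound also does not cover sensors that adapt to the server's earlier outputs.

## A Analysis of the Weighted Operators

### A.1 Proof of Lemma 3.1

Write $\bar a_v=\langle v,a\rangle/|v|$. We first show that for $0\ne v'\le v$,
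$$(\bar a_v-\bar a_{v'})^2\le\Big(\frac1{|v'|}-\frac1{|v|}\Big)\,a^\top\big(C(v)-C(v')\big)a. \tag{5}$$
Shift $a$ so that $\bar a_v=0$, and assume that $d=v-v'$ is nonzero. Then $\langle d,a\rangle=-|v'|\bar a_{v'}$. By Cauchy–Schwarz,
$$a^\top(C(v)-C(v'))a=\sum_id_ia_i^2+|v'|\bar a_{v'}^2\ge\Big(\frac{|v'|^2}{|d|}+|v'|\Big)\bar a_{v'}^2=\frac{|v||v'|}{|d|}\bar a_{v'}^2.$$
This is (5).

Let $v_r=w_r$ for $r\le T$, and let $v_{T+1}$ be $w_T$ restricted to $\mathcal G$. Then $|v_{T+1}|\ge1-4\varepsilon$, so $1/|v_{T+1}|-1\le8\varepsilon$. With $\nu_r=v_r/|v_r|$, telescoping gives
$$\langle z,m(w)\rangle-\langle\nu_{T+1},Xz\rangle=\sum_{r=1}^T\langle\nu_r-\nu_{r+1},Xz_{[r]}\rangle.$$
Apply (5) to each term, using $C(v_r)-C(v_{r+1})\preceq E_r$. By Cauchy–Schwarz and (3), the square of the sum is at most
$$\Big(\frac1{|v_{T+1}|}-\frac1{|v_1|}\Big)z^\top K(w)z\le8\varepsilon\, z^\top K(w)z.$$
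Next apply (5) with $v=\mathbf 1_{\mathcal G}/n$ and $v'=v_{T+1}$. By (1),
$$\big(\langle\nu_{T+1},Xz\rangle-\langle\mu,z\rangle\big)^2\le8\varepsilon\sigma^2\|z\|^2.$$
The lemma follows from $(a+b)^2\le2a^2+2b^2$. ∎

### A.2 Proof of Lemma 3.2

Every pair $s<t$ belongs to $I\times I'$ for exactly one pair of sibling dyadic intervals $I<I'$. This sibling pair contributes
$$\sum_{r>e(I)}\big\langle E_r^{1/2}XF'_{I'\cap[r]},\ E_r^{1/2}XF_I\big\rangle$$
to $\langle F',LF\rangle$. We bound it by Cauchy–Schwarz. For the second factor,
$$\sum_{r>e(I)}\|E_r^{1/2}XF_I\|_F^2\le\|C_{e(I)}^{1/2}XF_I\|_F^2\le\alpha^2\|F_I\|_F^2.$$
For the first factor, $I'\cap[r]$ is a disjoint union of at most $D$ dyadic intervals $A\subseteq I'$, each with $e(A)\le r$. Hence
$$\sum_r\|E_r^{1/2}XF'_{I'\cap[r]}\|_F^2\le D\sum_{A\subseteq I'\text{ dyadic}}\|C_{e(A)}^{1/2}XF'_A\|_F^2\le D^2\beta^2\|F'_{I'}\|_F^2.$$
So the sibling pair contributes at most $D\alpha\beta\|F_I\|_F\|F'_{I'}\|_F$ in absolute value.

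All sibling pairs of one length together contribute at most $D\alpha\beta\|F\|_F\|F'\|_F$, and there are $D-1$ such lengths. By flatness on singletons, the diagonal of $L$ contributes at most $\frac12\alpha\beta\|F\|_F\|F'\|_F$. Adding these proves the first claim. For the second, take $F'=LF$ and $\beta=\sqrt\Lambda$. ∎

### A.3 Proof of Lemma 3.3

The diagonal of $L_\ell$ is nonnegative, so $R_\ell$ exists. We have
$$(\mathrm{Id}+L_\ell/\lambda)(\mathrm{Id}+L_\ell/\lambda)^\top=\mathrm{Id}+K_\ell/\lambda+L_\ell L_\ell^\top/\lambda^2.$$
Multiplying by $R_\ell$ on the left and by $R_\ell^\top$ on the right gives
$$\mathrm{Id}=R_\ell(\mathrm{Id}+K_\ell/\lambda)R_\ell^\top+P_\ell P_\ell^\top. \tag{6}$$
Thus $R_\ell$ and $P_\ell$ are contractions. The decomposition of $\mathrm{Id}$ follows from $Q_\ell R_\ell=Q_\ell-Q_{\ell-1}$.

Fix a unit vector $z$ and let $z_\ell=R_\ell^\top Q_\ell^\top z$. By (6),
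$$\sum_\ell z_\ell^\top(K_\ell+\lambda\,\mathrm{Id})z_\ell=\lambda\sum_\ell\big(\|Q_\ell^\top z\|^2-\|Q_{\ell-1}^\top z\|^2\big)\le\lambda.$$
Therefore $\big(\sum_\ell\langle z_\ell,h_\ell\rangle\big)^2\le D\sum_\ell\langle z_\ell,h_\ell\rangle^2\le\eta D\lambda$. Taking the supremum over $z$ completes the proof. ∎

### A.4 Proof of Lemma 3.4

**Loss.** Consider one trimming step, and let $\bar a$ be the mean of the honest $a_i$. Whatever the value of $F\zeta$, condition (1) gives $\frac1n\sum_{\mathcal G}\|a_i-\bar a\|^2\le s^2$.

In each coordinate, at least $(1/2-\varepsilon)n\ge n/4$ honest values are at least as far from $\bar a$ as the median is. Hence $\|c-\bar a\|^2\le4s^2$, and so $\frac1n\sum_{\mathcal G}q_i\le5s^2$.

The function $\gamma\mapsto\sum_{i:\gamma q_i<1}v_iq_i$ is non-increasing, right-continuous and eventually zero, so the required $\gamma$ exists. This function is also the rate at which weight is removed as $\gamma$ increases from zero. Before the chosen value, the total rate exceeds $5(1+\tau)s^2$, while the honest rate is at most $5s^2$. The step therefore removes at least $\tau$ times as much corrupted weight as honest weight.

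Over the whole call, trimming removes at most $\varepsilon$ corrupted weight, and hence at most $\varepsilon/\tau$ honest weight. By induction on $t$, the weight $w_{t,i}$ is at least $w^\circ_{t,i}$ minus the total trimmed from sensor $i$ so far. This proves the loss bound.

**Flatness.** For a fixed row vector $y$, we have $\frac12\|y\|^2\le\|y\zeta\|^2\le\frac32\|y\|^2$ except with probability $2e^{-k/24}$ (Achlioptas, 2003). Condition on $\mathcal F$. Apply this bound to every row of $F$ and to every difference of two rows of $XF_I$, for all dyadic $I$. There are $O(n^2T)$ such vectors, so all the bounds hold with probability at least $1-\delta$.

After the trimming step for $(F,I)$ we have $\sum_iv_iq_i\le10\tau s^2$, and later steps only decrease $v$. Using both expressions in (2),
$$\|C_{e(I)}^{1/2}XF_I\|_F^2\le2\|C_{e(I)}^{1/2}XF_I\zeta\|_F^2\le20\tau\sigma^2\|F_I\zeta\|_F^2\le30\tau\sigma^2\|F_I\|_F^2.\qquad∎$$

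## B Proof of Theorem 4.1

### B.1 Error

There are $1+DH+DJ=O(D^9)$ filters. The matrices given to each one depend only on $X$ and on the probes of earlier filters. By Lemma 3.4 and a union bound, all flatness guarantees hold with probability at least $1-\delta$. We work on this event.

The first filter has loss at most $\varepsilon$. The next $DH$ filters add at most $DH\varepsilon/\tau=\varepsilon$ in total. Each filter in Stage 2 starts from $w^*$ and adds at most $\varepsilon$. Thus every schedule has loss at most $3\varepsilon$.

**Stage 1.** The first schedule is $\sqrt{30}\sigma$-flat on $\mathrm{Id}$. Hence it and all later schedules satisfy
$$x_t^\top C_tx_t\le30\sigma^2\quad\text{for all }t. \tag{7}$$
Since $C_t\preceq C_s$ for $s\le t$, bounding the operator norm by the trace shows that the first schedule is $30T\sigma^2$-bounded.

Suppose a repetition starts with a $\Lambda$-bounded schedule. Let $L_\ell$ and $M_\ell$ denote $L(w)$ and $M$ after layer $\ell$. By Lemmas 3.2 and 3.3,
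$$\|M_\ell\|_F\le\frac{\|L_\ell M_{\ell-1}\|_F}{\lambda}\le\frac12\|M_{\ell-1}\|_F,\qquad\text{so}\qquad\|M_D\|_F\le2^{-D}\sqrt T=\frac1{2\sqrt T}. \tag{8}$$

Let $w$ be the last schedule of the repetition, and fix $t$. Restrict $X$ to its first $t$ columns and all $T\times T$ matrices to their leading $t\times t$ blocks. This restriction respects products and inverses of lower-triangular matrices.

For a unit vector $b\in\mathbb R^n$, put $h=X^\top C(w_t)^{1/2}b$. The schedule $w$ lies below every schedule of the repetition. Keeping only the terms $r\ge t$ in (3), we get
$$\langle z,h\rangle^2\le\|C(w_t)^{1/2}Xz\|^2\le z^\top K_\ell z\qquad\text{for all }z\in\mathbb R^t\text{ and all }\ell.$$
Lemma 3.3, with $h_\ell=h$ and $\eta=1$, gives $\|h-M_Dh\|^2\le D\lambda$. Since $\|M_D\|\le1/2$, we obtain $\|h\|^2\le4D\lambda$. As $b$ and $t$ were arbitrary, $w$ is $4D\lambda$-bounded.

One repetition therefore replaces $\Lambda$ by $\sqrt{\Lambda\Lambda_*}$, where $\Lambda_*=64D^6\alpha^2$. Initially $\Lambda\le T\Lambda_*$. After $H$ repetitions,
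$$\Lambda\le T^{1/D}\Lambda_*\le2\Lambda_*=30\sigma^2J.$$

**Stage 2.** Fix a layer and let $A=30D^2\sigma^2\|M\|_F$. Each $w^j$ is $30\sigma^2J$-bounded, and it is $\sqrt{30}\sigma$-flat on both $M$ and $U_{j-1}$. By Lemma 3.2,
$$\langle U_{j-1},L(w^j)M\rangle\le A\|U_{j-1}\|_F,\qquad\|L(w^j)M\|_F^2\le A^2J.$$
Let $u=\max_j\|U_j\|_F$. Expanding $\|U_j\|_F^2$ and summing the increments gives
$$u^2\le2AJu+A^2J^2. \tag{9}$$
Hence $u\le\frac52AJ$, and
$$\|L_\ell M\|_F=\frac{\|U_J\|_F}{J}\le75D^2\sigma^2\|M\|_F=\frac\lambda2\|M\|_F.$$
So (8) holds in this stage too.

In layer $\ell$, the error is updated by $\hat\mu-\mu\leftarrow P_\ell(\hat\mu-\mu)+R_\ell(\bar m_\ell-\mu)$. Unrolling this recursion,
$$\hat\mu-\mu=M_D\big(m(w^*)-\mu\big)+\sum_{\ell=1}^DQ_\ell R_\ell(\bar m_\ell-\mu).$$
By Lemma 3.1, Jensen's inequality and $\lambda\ge\sigma^2$, the vectors $\bar m_\ell-\mu$ satisfy the hypothesis of Lemma 3.3 with $\eta=16\varepsilon$. The sum therefore has squared norm at most $2400\,\varepsilon D^3\sigma^2$.

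By (7), $\mathrm{tr}\,K(w^*)\le30T\sigma^2$. Lemma 3.1 and (8) then bound the squared norm of the first term by
$$\frac{16\varepsilon\cdot31T\sigma^2}{4T}=124\,\varepsilon\sigma^2.$$
Since $D\ge2$, the total error is at most $(49+4)\sigma\sqrt\varepsilon D^{3/2}$.

### B.2 Memory and Time

All operators are lower triangular, and their $t$-th rows are determined by round $t$. The algorithm is therefore online.

Each filter passes $k$ signals through at most $D+1$ recursions (4), and it keeps $O(Dk)$ interval sums per sensor. Over $O(D^9)$ filters, this is $O(nD^{10}k)$ numbers. Updating them takes the same order of operations per round, because medians and trimming thresholds can be found by linear-time selection.

### B.3 Finite Precision

Scale so that $\sigma=1$. We may assume $\varepsilon\ge1/n$, since otherwise the plain average is exact. Let $\xi=(nT/\delta)^{-C}$, and write $\mathrm{poly}$ for a polynomial in $nT/\delta$ that does not depend on $C$.

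Subtract the median from each column and add it back to the output. Honest entries then have magnitude at most $\sqrt n+2$, so clipping all entries to that range leaves them unchanged. Round the entries to multiples of $\xi$. This moves $\mu$ by at most $\xi\sqrt T$ and preserves (1) with $\sigma=2$.

Run the algorithm with $\sigma=2$. Round each scalar signal entry to a multiple of $\xi$ before it is used, and round weights down to multiples of $\xi/n$. Every running sum is then an exact multiple of $\xi^2$ of polynomial magnitude, so it takes $O(\log(1/\xi))$ bits.

For the analysis, define $L$, $P$, $M$ and $U_j$ exactly from the *stored* weights. Rounding $g_t$ in (4) is equivalent to perturbing $f_t$ by $\mathrm{poly}\cdot\xi$. Since $\|R\|,\|P\|\le1$ and $\|L\|\le\mathrm{poly}$, each computed signal is within $\mathrm{poly}\cdot\xi$ of its exact value.

The loss bound of Lemma 3.4 holds for any value of the sketch, so it increases by only $\mathrm{poly}\cdot\xi$. The flatness inequalities gain an additive term $\mathrm{poly}\cdot\xi^{1/2}$. Carrying this term through Lemma 3.2 and (9) gives
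$$\|M_\ell\|_F\le\tfrac12\|M_{\ell-1}\|_F+\mathrm{poly}\cdot\xi^{1/4}.$$
For large $C$ we get $\|M_D\|_F\le0.6/\sqrt T\le1/2$. The rest of Section B.1 then applies with a larger constant. ∎

## C Proof of Theorem 5.1

We use four standard facts. The first two concern a uniform vector $u\in S^{B-1}$ (Ball, 1997; Matoušek, 2002). The last two are in Vershynin (2018, Sections 7.3 and 4.4).

- **(F1)** For a unit vector $y$, $\Pr(\langle u,y\rangle\ge1/2)\le e^{-B/8}$.
- **(F2)** If $V\subseteq S^{B-1}$ has measure at least $1/2$, then $\Pr(\mathrm{dist}(u,V)>r)\le2e^{-Br^2/4}$.
- **(F3)** A standard Gaussian $N\times B$ matrix with $B\le N$ has norm at most $3\sqrt N$, except with probability $e^{-N/2}$.
- **(F4)** Suppose a matrix has both dimensions at most $N$ and independent centered entries of subgaussian norm $O(1)$. Then its norm is $O(\sqrt N)$, except with probability $2e^{-N}$.

### C.1 The Hard Distribution

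Let $p\ge2$ be an integer to be chosen below. Assume $N\ge96p$ and put $B=\lfloor N/p\rfloor$. Then $B\ge96$ and $B\ge N/(2p)$.

Define a *reference law* on triples $(Y,u,\theta)$ as follows. Draw independently a standard Gaussian matrix $Y\in\mathbb R^{N\times B}$, a uniform $u\in S^{B-1}$, and a standard Gaussian vector $g\in\mathbb R^N$. Set
$$\theta=\vartheta(Yu+g),\qquad\vartheta(z)_i=\mathbf 1\{z_i>a\},$$
where $a$ is chosen so that $\Pr(\theta_i=1)=\varepsilon/4$. The law $\pi$ of $\theta$ is a product of Bernoulli distributions, and $\theta$ is independent of $u$.

To generate the input, first draw $\theta\sim\pi$. Then draw $(Y^1,u^1),\dots,(Y^p,u^p)$ independently from the reference law conditioned on $\theta$. Concatenate $Y^1,\dots,Y^p$ and pad with zero columns. Copy each row at most $2n/N$ times to obtain $n$ sensors. A sensor is honest if its row has $\theta_i=0$.

Condition on $\theta$ and on all the $u^j$. The honest rows are then independent. Within block $j$, an honest row is standard Gaussian orthogonally to $u^j$. Its component along $u^j$ is independent of the rest and has density at most twice the Gaussian density. That component has mean $-b$, where $b>0$ depends only on $\varepsilon$. Thus honest rows have expectation
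$$\mu^\circ=-b\,(u^1,\dots,u^p,0,\dots,0).$$

After a rotation within each block, (F4) applies to the centered honest rows. For $N\ge C_\varepsilon$, the following therefore hold together with probability at least $0.95$, for an absolute constant $\sigma_0$:

- At most $\varepsilon N/2$ rows, and hence at most $\varepsilon n$ sensors, are corrupted.
- $\frac1n\sum_{i\in\mathcal G}\langle X_i-\mu^\circ,z\rangle^2\le\sigma_0^2\|z\|^2$ for all $z$.

On this event the input is admissible with parameter $\sigma_0$, and $\|\mu-\mu^\circ\|\le\sqrt2\sigma_0$.

By scaling, assume $\sigma=\sigma_0$. Fixing the algorithm's random string gives a deterministic algorithm with
$$\Pr\big(\|\hat\mu-\mu^\circ\|\le2\Delta\sigma_0\big)\ge0.6. \tag{10}$$
We choose $p=\lfloor32\Delta^2\sigma_0^2/b^2\rfloor+2$.

### C.2 A Diffuse Posterior Forces Error

Let $Z_j$ be the memory state after block $j$, with $Z_0$ fixed. Define
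$$\rho_j(\theta\mid Z)=\frac{\Pr(\theta\mid Z_j=Z)}{\pi(\theta)},\qquad\mathcal A_j(\kappa)=\{\rho_j(\theta\mid Z_j)\le e^\kappa\}.$$
Let $\Pr_0$ be the law under which $Z_j$ has its true marginal and $(Y^{j+1},u^{j+1},\theta)$ is an independent draw from the reference law. In the true experiment, the next block is independent of $Z_j$ given $\theta$. So every event $\mathcal E$ determined by $(Z_j,Y^{j+1},u^{j+1},\theta)$ satisfies
$$\Pr\big(\mathcal E\cap\mathcal A_j(\kappa)\big)\le e^\kappa\Pr\nolimits_0(\mathcal E). \tag{11}$$

**Lemma C.1.** For some $j<p$, we have $\Pr(\mathcal A_j(B/16)^c)>1/20$.

*Proof.* Suppose not. The outputs in block $j+1$ form a vector $y$ determined by $(Z_j,Y^{j+1})$. Call the block *accurate* if $\|y+bu^{j+1}\|\le b/2$. Accuracy implies $y\ne0$ and $\langle -y/\|y\|,u^{j+1}\rangle\ge1/2$. By (11) and (F1), each block is accurate with probability at most
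$$\frac1{20}+e^{B/16-B/8}\le\frac1{10}.$$
By Markov's inequality, with probability at least $0.8$ at least half the blocks are inaccurate. In that case $\|\hat\mu-\mu^\circ\|^2\ge pb^2/8>4\Delta^2\sigma_0^2$, which contradicts (10). ∎

**The linear bound.** We have $\rho_j(\theta\mid Z)\le1/\Pr(Z_j=Z)$, and there are at most $2^S$ states. Hence $\Pr(\mathcal A_j(\kappa)^c)\le2^Se^{-\kappa}$. If $S\le B/32$, then at $\kappa=B/16$ this is at most $e^{-3}<1/20$, contradicting Lemma C.1. Therefore
$$S\ge\frac N{64p}. \tag{12}$$

### C.3 The Posterior Concentrates Slowly

**Lemma C.2.** Let $\kappa\ge48$ and let $\Theta\subseteq\{0,1\}^N$ satisfy $\pi(\Theta)\le e^{-\kappa}$. There is a set of *exceptional* matrices, of Gaussian measure at most $e^{-\kappa B/16}$, with the following property. Under the reference law, every non-exceptional $Y$ with $\|Y\|\le3\sqrt N$ satisfies
$$\Pr(\theta\in\Theta\mid Y)\le3e^{-\kappa B/(144N)}.$$

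*Proof.* Let $\psi(z)=\Pr_g(\vartheta(z+g)\in\Theta)$. A Gaussian change of measure and Cauchy–Schwarz give
$$\psi(z')\le\psi(z)^{1/2}e^{\|z-z'\|^2/2}. \tag{13}$$
The Gaussian mean of $\psi$ is $\pi(\Theta)$. Hence $W=\{z:\psi(z)>e^{-\kappa/2}\}$ has Gaussian measure at most $e^{-\kappa/2}$. Call $Y$ exceptional if $\Pr_u(Yu\in W)>1/2$.

Draw a uniformly random orthonormal basis $u_1,\dots,u_B$, independently of $Y$. Let $\phi$ be the fraction of indices $l$ with $Yu_l\in W$. For exceptional $Y$ we have $\mathbb E[\phi\mid Y]>1/2$, so $\Pr(\phi\ge1/4\mid Y)\ge1/4$. Given the basis, the vectors $Yu_l$ are independent standard Gaussians, so $\Pr(\phi\ge1/4)\le2^Be^{-\kappa B/8}$. The exceptional set thus has measure at most $4\cdot2^Be^{-\kappa B/8}\le e^{-\kappa B/16}$.

Now let $Y$ be non-exceptional with $\|Y\|\le3\sqrt N$. The set $V=\{u:Yu\notin W\}$ has measure at least $1/2$. Take $r^2=\kappa/(36N)$. If $\mathrm{dist}(u,V)\le r$, then (13) gives
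$$\psi(Yu)\le e^{-\kappa/4+9Nr^2/2}=e^{-\kappa/8}.$$
By (F2),
$$\Pr(\theta\in\Theta\mid Y)=\mathbb E_u\psi(Yu)\le e^{-\kappa/8}+2e^{-\kappa B/(144N)}\le3e^{-\kappa B/(144N)}.\qquad∎$$

**The quadratic bound.** Set $\kappa_0=\max\{S/N,48\}$ and $\kappa_j=(576p)^j\kappa_0$. Suppose, for a contradiction, that $\kappa_p\le N$. Then $\kappa_j\le B/16$ for all $j<p$.

Fix $j\le p-2$. For each state $Z$ of positive probability, the set
$$\Theta_Z=\{\theta:\rho_{j+1}(\theta\mid Z)>e^{\kappa_{j+1}}\}$$
has $\pi$-measure at most $e^{-\kappa_{j+1}}$. Apply Lemma C.2 to these sets, of which there are at most $2^S$. The state $Z_{j+1}$ is a function of $(Z_j,Y^{j+1})$. So (11), (F3) and a union bound give
$$\Pr\big(\mathcal A_j(\kappa_j)\setminus\mathcal A_{j+1}(\kappa_{j+1})\big)\le e^{\kappa_j}\Big(e^{-N/2}+2^Se^{-\kappa_{j+1}B/16}+3e^{-\kappa_{j+1}B/(144N)}\Big).$$
We have $\kappa_j\le N/4$, $S\le N\kappa_j$ and $\kappa_{j+1}B\ge288N\kappa_j$. The right-hand side is therefore at most $5e^{-\kappa_j}$.

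The event $\mathcal A_0(\kappa_0)$ holds surely. Summing over the steps, every $j<p$ satisfies
$$\Pr\big(\mathcal A_j(B/16)^c\big)\le\Pr\big(\mathcal A_j(\kappa_j)^c\big)\le10e^{-48}.$$
This contradicts Lemma C.1. Hence $\max\{S/N,48\}>N(576p)^{-p}$.

If $S/N\ge48$, this gives $S>N^2(576p)^{-p}$. Otherwise $N(576p)^{-p}<48$, and (12) together with $p\ge2$ gives
$$N^2(576p)^{-2p}<48N(576p)^{-p}\le\frac N{64p}\le S.$$
In both cases $S\ge N^2(576p)^{-2p}$. Since $p=O_\varepsilon(\Delta^2)$ and $\Delta\ge2$, this bound and (12) prove the theorem. ∎
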